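\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Confidences Find Hard Features:\\ Learning Every Junta from $O(\log d)$ Examples with signADAM++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimizer signADAM++ replaces each component of a stochastic gradient by its sign and discards the components that fall below a confidence factor. It was proposed to improve feature learning, but its analysis shows no benefit from the threshold. We prove that thresholded training can use exponentially fewer examples than SGD. Let the label depend arbitrarily on $k$ out of $d$ uniform input bits, with $k$ fixed. We train a two-layer network with $2^k$ neurons and a standard smooth activation, one layer after the other, by signADAM++ with cyclic weight resets and randomized learning rates. The network learns the target from $O(\log d)$ examples in $O(d^{\ell+\nu})$ operations, where $\ell$ is the leap complexity of the target and $\nu>0$ is arbitrary. For binary labels, the first bound is optimal among all algorithms and the exponent $\ell$ matches the statistical query lower bound. For such labels we also determine exactly which features the network holds on each polynomial time scale between transitions. For parities, ordinary weight decay can replace the resets. By comparison, SGD needs $\Omega(d/\log d)$ examples for every nonconstant target.
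\end{abstract}

\section{Introduction}
Neural networks are trained by stochastic gradient descent (SGD) or by methods that transform the gradient coordinate by coordinate, such as ADAM \cite{adam} and SIGN-SGD \cite{signsgd}. Wang et al.\ \cite{wang} describe these transformations as \emph{confidence functions}. Their algorithm signADAM++ applies
\begin{equation}\label{eq:Q}
Q_\alpha(g)=\sign(g)\,\mathbf 1\{|g|>\alpha\}
\end{equation}
to every component of the stochastic gradient and feeds the result to a momentum term. They argue that discarding small components lets a network learn its hard features along with its easy ones, and that it reduces overfitting. Their theorem does not address these claims. It bounds the gradient norm at the rate of SIGN-SGD, and the confidence factor $\alpha$ does not appear in it.

The standard model for studying easy and hard features is the \emph{junta}, a function of $k$ unknown coordinates of an input $x\in\{\pm1\}^d$. Its computational difficulty is measured by an integer $\ell\le k$, the leap complexity \cite{leap}. Statistical query algorithms need about $d^{\ell}$ queries, while $O(\log d)$ examples already determine the function. The guarantees for trained networks are far from meeting both limits. Online SGD is conjectured to use about $d^{\max(\ell-1,1)}$ examples \cite{leap}. The proved bounds cover special families of targets, and they use either at least of order $d$ examples or a width that is polynomial in $d$.

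We show that the rule \eqref{eq:Q} lets a network of constant width meet both limits, up to $d^\nu$ in the running time, for every junta. The confidence factor is placed slightly above the largest value that mini-batch noise typically reaches. Most useless components are then discarded, so the weights stay sparse and a very small training set is enough. The few that cross the threshold by chance make each neuron search over small sets of inputs. When the search completes a feature, the gradient keeps that feature in place. Every example is reused polynomially many times, and the network does not overfit.

Section 2 reviews earlier work and Section 3 explains the mechanism. Section 4 gives the algorithm and Section 5 its guarantees. Section 6 compares them with lower bounds. The proofs are in the appendices.

\section{Related Work}

\subsection{Gradient-based Learning of Sparse Functions}
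Abbe, Boix-Adser\`a and Misiakiewicz \cite{msp} showed that two-layer networks learn juntas of leap one with generic coefficients from $O(d)$ examples. In \cite{leap} they defined the leap and conjectured that it governs a saddle-to-saddle dynamics of SGD. They proved this for a class of nested monomials on Gaussian data, with layer-wise training and projections. Joshi et al.\ \cite{joshi} determined the query complexity of general juntas.

For parities, Barak et al.\ \cite{barak} proved learning from $d^{O(k)}$ examples. Glasgow \cite{glasgow} obtained $\tilde O(d)$ examples for $k=2$, and Suzuki et al.\ \cite{suzuki} obtained $O(d)$ with exponential width and time. Reusing batches can improve on online SGD \cite{dandi}, but rotation invariance keeps the sample size of SGD essentially linear in $d$ \cite{ng,warmuth}. Specially constructed networks can emulate any efficient learning algorithm \cite{sandon}. Our interest is in an ordinary fully connected one.

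\subsection{Thresholding and Sparsifying Methods}
Two papers are closest to ours. Kou et al.\ \cite{kou} use a thresholded sign with weight decay to learn parities at constant width. Their batches are large enough to resolve the gradient at a dense initialization, which takes $\tilde O(d^{k-1})$ examples. Edelman et al.\ \cite{edelman} trade examples for width on parities by initializing each neuron with a random sparse support. The view of a sparse neuron as a lottery ticket is theirs. In our analysis the threshold draws the tickets during training, and one neuron can keep the results of several successive searches.

Vural and Erdogdu \cite{vural} obtain sample bounds that depend mainly on sparsity for certain Gaussian index models, by a separate gradient-based pruning stage. Our threshold level is the universal threshold of Donoho and Johnstone \cite{dj}, whose resemblance to signADAM++ is noted in \cite{wang}. Removing connections and letting them regrow is the idea behind dynamic sparse training \cite{deepr,rigl}. Random learning rates were proposed in \cite{alrao}.

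\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
 & Targets on $\{\pm1\}^d$ & Examples & Width\\
\midrule
Abbe et al.\ \cite{msp} & generic, leap one & $O(d)$ & $O(1)$\\
Glasgow \cite{glasgow} & $2$-parity & $\tilde O(d)$ & $\tilde O(1)$\\
Suzuki et al.\ \cite{suzuki} & $k$-parity & $O(d)$ & $e^{O(d)}$\\
Kou et al.\ \cite{kou} & $k$-parity & $\tilde O(d^{k-1})$ & $O(1)$\\
Edelman et al.\ \cite{edelman} & $k$-parity & $\tilde O(1)$ & $d^{\Theta(k)}$\\
Theorem \ref{thm:main} & every $k$-junta & $O(\log d)$ & $2^k$\\
\bottomrule
\end{tabular}
\caption{Guarantees for two-layer networks, with the target and the accuracy fixed. The rows use different activations and training procedures.}
\label{tab}
\end{table}

\subsection{What We Do}
Table \ref{tab} places our main result among these works. We prove three things.
\begin{enumerate}
\item A variant of signADAM++ learns every junta, with no genericity condition, from $O(\log d)$ examples in $O(d^{\ell+\nu})$ operations. To our knowledge this is the first such guarantee for gradient training of a standard network. For binary labels we also give the exact exponent of the time at which each feature appears.
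\item For parities, the thresholded sign with ordinary weight decay achieves the same bounds. This reduces the $\tilde O(d^{k-1})$ examples of \cite{kou} to $O(\log d)$, at constant width and nearly the same computation.
\item SGD needs $\Omega(d/\log d)$ examples on each of these targets. This adapts the known rotation argument to our distribution.
\end{enumerate}

\section{MOTIVATION}

\subsection{Easy and Hard Features}
For a vector $v$ and a set $S$, write $v^S=\prod_{i\in S}v_i$. A function of the coordinates in $K\subset[d]$ has a Fourier expansion $h(x)=\sum_{S\subseteq K}\hat h(S)x^S$. We call the nonempty sets with $\hat h(S)\neq0$ the \emph{features} of $h$, and denote their family by $\cH$.

Fix an integer $r\ge1$. Start from $U=\emptyset$, and repeatedly replace $U$ by $U\cup S$ for any feature $S$ with $1\le|S\setminus U|\le r$. Call the final set $K_r$. It satisfies
\begin{equation}\label{eq:closed}
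S\in\cH,\quad S\not\subseteq K_r\quad\Longrightarrow\quad |S\setminus K_r|\ge r+1.
\end{equation}
By induction it lies inside every set with this property, so it does not depend on the order of the steps. When the features cover $K$, the \emph{leap complexity} is $\ell=\min\{r:K_r=K\}$. For example,
\[
h=\tfrac14\,(x_1+x_1x_2+x_2x_3x_4+x_4x_5x_6x_7)
\]
has $K_1=\{1,2\}$, $K_2=\{1,2,3,4\}$ and $\ell=3$. A parity of $k$ bits has $\ell=k$.

\subsection{How the Confidence Function Finds Them}
This subsection is informal. Consider a neuron with a few small nonzero weights, and an input $i$ whose weight is zero. The population gradient for $i$ vanishes unless $i$ is the only missing coordinate of some feature. In that case its size does not depend on $d$, so $O(\log d)$ examples detect it.

When the population gradient vanishes, the normalized gradient on a batch of size $b$ is noise of size about $b^{-1/2}$. We choose
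\[
\alpha\approx\sqrt{2\rho\log d/b},\qquad \rho>1.
\]
Each such component then passes the threshold with probability about $d^{-\rho}$. A feature with $r$ new coordinates needs $r-1$ of these accidents, and the gradient supplies the last coordinate. It should therefore appear after about $d^{\rho(r-1)}$ steps.

The neuron must also forget its wrong guesses. This is delicate, because an irrelevant input with a nonzero weight can have a larger gradient than a relevant one. The two differ when the weight is set to zero. A coordinate of a completed feature returns at once, and an irrelevant coordinate does not. We therefore reset the weights in turn, so that no feature loses two coordinates in the same step.

\section{signADAM++ with Cyclic Resets}
We train the network
\[
f(x)=\sum_{j=1}^m a_j\,\sigma(\ip{w_j}{x})
\]
on the loss $\frac12(f(x)-y)^2$, using a fixed training set of $n$ independent examples. Let $W$ be the matrix with rows $w_j$, and let $\En$ denote the average over the training set. As in \cite{msp,leap}, the two layers are trained one after the other.

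\begin{algorithm}[h]
\caption{signADAM++ with cyclic resets}
\label{alg}
\begin{algorithmic}
\REQUIRE Learning rate $\delta$, momentum $\beta$, confidence factor $\alpha$, batch size $b$, period $P$, steps $T$.
\STATE Draw independent uniform colors $\pi(i)\in\mathbb Z_P$ and multipliers $\xi_{ji}\in[1,2]$;
\STATE $W\leftarrow0$, $V\leftarrow0$, and $a_j\leftarrow\delta^{k+1}$ for all $j$;
\FOR{$t=1,\dots,T$}
\STATE Set column $i$ of $W$ and of $V$ to zero whenever $\pi(i)\equiv t \pmod P$; \hfill//(reset)
\STATE Draw $b$ training examples uniformly with replacement;
\STATE $G_{ji}\leftarrow$ batch average of $(y-f(x))\,x_i\,\sigma'(\ip{w_j}{x})$;
\STATE $V\leftarrow\beta V+(1-\beta)Q_\alpha(G)$;\quad $W\leftarrow W+\delta\,\xi\odot V$; \hfill//(first layer)
\ENDFOR
\STATE $v\leftarrow0$, and let $L(a)=\frac12\En(f(x)-y)^2$;
\WHILE{$\|\nabla L(a)\|_\infty>\delta^{k+1}$}
\STATE $v\leftarrow\beta v+(1-\beta)Q_{\delta^{k+1}}(-\nabla L(a))$;\quad $a\leftarrow a+\delta^{k+2}v$; \hfill//(second layer)
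\ENDWHILE
\ENSURE $f$.
\end{algorithmic}
\end{algorithm}

The matrix $G$ is the negative mini-batch gradient divided by the common value of the $a_j$. Both loops are therefore signADAM++, with two changes in the first. The reset takes the place of weight decay: it removes a fraction $1/P$ of the weights per step on average, and $P$ may be any large constant. The multipliers $\xi_{ji}$ break the symmetry between neurons and prevent exact cancellations between features. No noise is added to the gradients.

\section{CONVERGENCE ANALYSIS}
We fix the target and let $d$ grow. Logarithms are natural.

\begin{assumption}[Junta]\label{a:data}
The input $x$ is uniform on $\{\pm1\}^d$. The law of $y$ given $x$ depends only on $x_K$, for an unknown set $K$ of size $k\ge1$, and the law of $(x_K,y)$ does not depend on $d$. We have $|y|\le B$ and $\E y^2=1$. The features of $h(x)=\E[y\mid x]$ cover $K$.
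\end{assumption}

\begin{assumption}[Smooth activation]\label{a:act}
The function $\sigma$ is infinitely differentiable, $\sigma'(0)=1$, and $\sigma^{(q)}(0)\ne0$ for $0\le q\le k$.
\end{assumption}

\begin{assumption}[Hyper-parameters]\label{a:par}
For a constant $\rho>1$ and a constant learning rate $\delta$,
\[
m=2^k,\qquad \alpha=\delta^k,\qquad b=\Big\lceil\frac{2\rho\log d}{\alpha^2}\Big\rceil,\qquad n=\big\lceil\delta^{-2k-3}\log d\big\rceil .
\]
\end{assumption}

Assumption \ref{a:data} allows label noise. Assumption \ref{a:act} holds for a multiple of $\sigma_0(\cdot+b_0)$ whenever $\sigma_0$ is real analytic and not a polynomial, for all but countably many biases $b_0$. This covers the sigmoid, $\tanh$, softplus, GELU and SiLU.

\begin{theorem}[Feature learning from $O(\log d)$ examples]\label{thm:main}
Let Assumptions \ref{a:data}--\ref{a:par} hold. Fix $\varepsilon\in(0,1)$, a rational $\beta\in(0,1)$, integers $P\ge2k^2/\varepsilon$ and $r\ge1$, and a number $\tau$ with
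\[
\rho(r-1)<\tau<\rho r .
\]
Suppose that $r\ge\ell$ or that $y\in\{\pm1\}$. There is $\delta_0>0$, independent of $d$ and of the location of $K$, such that the following holds for every $\delta\in(0,\delta_0]$ and all large $d$. With probability at least $1-\varepsilon$, Algorithm \ref{alg} with $T=\lceil d^\tau\rceil$ returns a network with
\[
\operatorname{supp}(w_j)=K_r\ \text{ for every } j,\qquad
\E_x\big(f(x)-\E[y\mid x_{K_r}]\big)^2\le\varepsilon .
\]
The number of second-layer steps is bounded independently of $d$.
\end{theorem}

For binary labels the theorem describes every plateau of the training process. The coordinates in $K_r\setminus K_{r-1}$ appear at time exponent $\rho(r-1)$, whatever the degrees and coefficients of their features. A first-layer step costs $O(mbd)=O(d\log d)$ operations. Taking $r=\ell$, $\rho$ close to $1$ and $\tau$ slightly above $\rho(\ell-1)$ gives the following.

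\begin{corollary}\label{cor}
Under Assumptions \ref{a:data} and \ref{a:act}, for every $\varepsilon\in(0,1)$ and $\nu>0$ the hyper-parameters can be chosen so that, for large $d$, Algorithm \ref{alg} recovers $K$ and achieves $\E(f-h)^2\le\varepsilon$ with probability at least $1-\varepsilon$. It uses $O(\log d)$ examples and $O(d^{\ell+\nu})$ operations.
\end{corollary}

For parities the resets are not needed.

\begin{theorem}[Parities with ordinary weight decay]\label{thm:parity}
Let Assumptions \ref{a:data}--\ref{a:par} hold with $h(x)=\theta x^K$, $\theta\ne0$ and $k\ge2$. Fix $\varepsilon\in(0,1)$, $\gamma\in(0,\frac12)$ and $\tau>\rho(k-1)$. In Algorithm \ref{alg}, omit the reset, take $\beta=0$ and $T=\lceil d^\tau\rceil$, and update the first layer by
\[
W\leftarrow\gamma W+\delta\,\xi\odot Q_\alpha(G).
\]
For every small enough constant $\delta$ and all large $d$, the output satisfies $\E(f-h)^2\le\varepsilon$ with probability at least $1-\varepsilon$.
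\end{theorem}

The proofs rest on four lemmas, for which we need some notation. Fix $1<\rho_-<\rho<\rho_+$ with $\rho_+(r-1)<\tau<\rho_-r$. For Theorem \ref{thm:parity}, put $r=k$ and $P=1$, and drop the condition $\tau<\rho_-r$. Fix an integer $M\ge r$ with $M(\rho_--1)>\tau+1$. We call $W$ \emph{small} if
\[
\|w_j\|_1\le4P(k+M)\,\delta\qquad\text{for all } j.
\]
The constants $c>0$ and those in $O(\cdot)$ depend on the fixed quantities above, but never on $\delta$ or $d$. We take $\delta$ small enough and then $d$ large enough, and $o(1)$ refers to $d\to\infty$.

Coordinate $i$ of neuron $j$ \emph{fires} in a step if $Q_\alpha(G_{ji})\neq0$. It is \emph{active} if it has fired since its last reset, or since the start if it has not yet been reset. An inactive coordinate $i$ is \emph{ready} if some feature $S\ni i$ has all of $S\setminus\{i\}$ active in the same neuron. The other inactive coordinates are \emph{silent}. Finally, put
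\[
\mu_i(w)=\E\big[y\,x_i\,\sigma'(\ip wx)\big].
\]

\begin{lemma}\label{lem:weights}
\emph{(a)} In the setting of Theorem \ref{thm:main} there is a finite set $\cU\subset[-P,P]$, depending only on $P$ and $\beta$, such that at all times $w_{ji}=\delta\xi_{ji}u_{ji}$ with $u_{ji}\in\cU$. A weight is nonzero if and only if its coordinate is active.

\emph{(b)} Let $F$ be $\sigma$ or $\sigma'$, let $w$ be a row of a small matrix, and let $|S|\le k+1$. Then
\[
\E\big[x^SF(\ip wx)\big]=w^S\big(F^{(|S|)}(0)+O(\delta)\big).
\]
\end{lemma}

The next lemma says that the multipliers exclude cancellations for all training histories at once.

\begin{lemma}\label{lem:generic}
Fix a finite set $\cU\subset\mathbb R$. With probability at least $1-\varepsilon/2$ over $\xi$, the following holds for every small $W$ with entries $w_{ji}\in\delta\xi_{ji}\cU$.

\emph{(a)} Let $w_{ji}=0$. If some feature $S\ni i$ has $S\setminus\{i\}\subseteq\operatorname{supp}(w_j)$, then $|\mu_i(w_j)|\ge\alpha/\sqrt\delta$. Otherwise $\mu_i(w_j)=0$.

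\emph{(b)} If all rows have the same support $U\subseteq K$, then the matrix $C_{jS}=\E[x^S\sigma(\ip{w_j}{x})]$, indexed by $j\le m$ and $S\subseteq U$, satisfies
\begin{equation}\label{eq:rank}
\|Ce\|_2\ge c\,\delta^k\|e\|_2\qquad\text{for all } e.
\end{equation}
\end{lemma}

The only property of the training set that we use is
\begin{equation}\label{eq:data}
\big|\En[y^px^S]-\E[y^px^S]\big|\le\delta^{k+1}\qquad\text{for } p\in\{0,1,2\},\ S\subseteq[d],\ |S|\le k+1 .
\end{equation}

\begin{lemma}\label{lem:fire}
The event \eqref{eq:data} has probability $1-o(1)$. Fix a training set satisfying it, a small $W$ and a neuron $j$. Over the draw of one mini-batch:

\emph{(a)} Let $I$ be a set of $q\le M$ coordinates such that $|\mu_i(w_j)|\le\sqrt\delta\,\alpha$ for $i\in I$, and $\E[y^2x_ix_{i'}]=0$ for distinct $i,i'\in I$. All of them fire with probability at most $d^{-\rho_-q}$.

\emph{(b)} Every coordinate fires with probability at least $d^{-\rho_+}$.

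\emph{(c)} If $|\mu_i(w_j)|\ge\alpha/\sqrt\delta$, then $Q_\alpha(G_{ji})=\sign\mu_i(w_j)$ with probability at least $1-d^{-\tau-1}$.
\end{lemma}

Since Lemma \ref{lem:fire} holds for every small $W$, it applies no matter how $W$ has come to depend on the training set.

\begin{lemma}\label{lem:readout}
Assume \eqref{eq:data} and let $\beta\in[0,1)$. Let $\widetilde W$ be a small matrix whose rows have support $U\subseteq K$ and which satisfies \eqref{eq:rank}. Suppose that the first loop ends with $\max_j\|w_j-\widetilde w_j\|_1=o(1)$. Then the second loop stops after $O(\delta^{-2k-3})$ steps, and $\E_x(f(x)-\E[y\mid x_U])^2=O(\delta^2)$.
\end{lemma}

\section{COMPARISON WITH LOWER BOUNDS}

\paragraph{The number of examples is optimal.}
Let the labels be binary and let $K$ be uniformly random. Given the inputs and its random seed, a learner has at most $2^n$ possible outputs. It therefore finds $K$ with probability at most $2^n/\binom dk$, and $\Omega(\log d)$ examples are necessary.

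\paragraph{The running time matches the query lower bound.}
For binary labels, a statistical query algorithm that finds $K$ with bounded queries of constant tolerance makes $\Omega(d^\ell)$ queries \cite{joshi}; see also \cite{leap}. Corollary \ref{cor} is within a factor $d^\nu$ of this. Algebraic methods outside the query model can be faster on some targets \cite{valiant}.

\paragraph{SGD needs exponentially more examples.}
Consider a network of any size whose first layer is fully connected and is initialized at zero or with i.i.d.\ centered Gaussian entries. Train it by SGD for any length of time, with or without momentum and weight decay. This procedure is rotation invariant \cite{ng}. The law of its prediction thus depends only on the labels and on the Gram matrix of the training and test inputs, and the following theorem applies.

\begin{theorem}\label{thm:sgd}
Let Assumption \ref{a:data} hold. Suppose that the prediction $\hat y$ at a test input $x$ is a randomized function of $n$ training examples and of the inner products of $x$ with their inputs. Then
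\[
\E(\hat y-h(x))^2\ \ge\ \Var(h)-\frac{2B^2\,n\log(d+1)}{\lfloor d/k\rfloor}.
\]
\end{theorem}

This bound does not apply to ADAM or SIGN-SGD, which are not rotation invariant.

\section{CONCLUSIONS}
A confidence factor just above the universal threshold has two effects. It keeps the neurons sparse, so that $O(\log d)$ examples can be reused for polynomially many epochs. It also turns mini-batch noise into a search for hard features. With cyclic resets, this lets a constant-width network learn every junta, at the time exponent given by its leap complexity.

The results are asymptotic in $d$, and their constants grow rapidly with $k$. They use layer-wise training and randomized learning rates, and they do not cover ReLU. We do not know whether ordinary weight decay can replace the resets for general juntas. The conjecture of \cite{leap} concerns online SGD, and our results do not settle it.

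\begin{thebibliography}{99}\small
\bibitem{msp} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In \emph{COLT}, 2022.
\bibitem{leap} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In \emph{COLT}, 2023.
\bibitem{sandon} E. Abbe and C. Sandon. On the universality of deep learning. In \emph{NeurIPS}, 2020.
\bibitem{barak} B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. In \emph{NeurIPS}, 2022.
\bibitem{deepr} G. Bellec, D. Kappel, W. Maass and R. Legenstein. Deep rewiring: training very sparse deep networks. In \emph{ICLR}, 2018.
\bibitem{signsgd} J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: compressed optimisation for non-convex problems. In \emph{ICML}, 2018.
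\bibitem{alrao} L. Blier, P. Wolinski and Y. Ollivier. Learning with random learning rates. In \emph{ECML-PKDD}, 2019.
\bibitem{dandi} Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborov\'a and F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. In \emph{ICML}, 2024.
\bibitem{dj} D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81(3):425--455, 1994.
\bibitem{edelman} B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. In \emph{NeurIPS}, 2023.
\bibitem{rigl} U. Evci, T. Gale, J. Menick, P. S. Castro and E. Elsen. Rigging the lottery: making all tickets winners. In \emph{ICML}, 2020.
\bibitem{glasgow} M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. arXiv:2309.15111, 2023.
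\bibitem{joshi} N. Joshi, T. Misiakiewicz and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. In \emph{NeurIPS}, 2024.
\bibitem{adam} D. Kingma and J. Ba. Adam: a method for stochastic optimization. In \emph{ICLR}, 2015.
\bibitem{kou} Y. Kou, Z. Chen, Q. Gu and S. Kakade. Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. arXiv:2404.12376, 2024.
\bibitem{ng} A. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. In \emph{ICML}, 2004.
\bibitem{suzuki} T. Suzuki, D. Wu, K. Oko and A. Nitanda. Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. In \emph{NeurIPS}, 2023.
\bibitem{valiant} G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM} 62(2), 2015.
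\bibitem{vural} N. M. Vural and M. A. Erdogdu. Pruning is optimal for learning sparse features in high-dimensions. In \emph{COLT}, 2024.
\bibitem{wang} D. Wang, Y. Liu, W. Tang, F. Shang, H. Liu, Q. Sun and L. Jiao. signADAM: learning confidences for deep neural networks. arXiv:1907.09008, 2019.
\bibitem{warmuth} M. Warmuth, W. Kot{\l}owski and E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625, 2020.
\end{thebibliography}

\section*{APPENDIX A: Proof of Lemma \ref{lem:weights}}
\begin{proof}
(a) After $s$ updates, a firing of sign $e$ has contributed
\[
\delta\xi_{ji}\,e\,(1-\beta)(1+\beta+\dots+\beta^{s-1})=\delta\xi_{ji}\,e\,(1-\beta^s)
\]
to its weight. At most $P$ updates have occurred since the last reset. Hence $u_{ji}=\sum_{s=1}^Pe_s(1-\beta^s)$, where $e_s\in\{-1,0,1\}$ records the firings since that reset. Let $\cU$ be the set of all such sums. If some $e_s\ne0$, then $\sum_se_s(1-z^s)$ is an integer polynomial with leading coefficient $\pm1$. Its rational roots are integers, so it does not vanish at $\beta$.

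(b) Let $\zeta$ be uniform on $[-1,1]$. For any smooth $F$ and any $z$,
\[
\E_{x_i}\big[x_iF(z+w_ix_i)\big]=\tfrac12\big(F(z+w_i)-F(z-w_i)\big)=w_i\,\E F'(z+w_i\zeta).
\]
Applying this for each $i\in S$ gives $\E[x^SF(\ip wx)]=w^S\,\E F^{(|S|)}(Z)$ for a random variable with $|Z|\le\|w\|_1=O(\delta)$.
\end{proof}

\section*{APPENDIX B: Proof of Lemma \ref{lem:generic}}
\begin{proof}
We define two finite families of polynomials in the variables $(\xi_{ji})_{j\le m,\,i\in K}$. The first consists of those polynomials
\[
p(\xi)=\sum_{S\in\cH:\ i\in S,\ |S|=q}\hat h(S)\,(\xi_j\odot u)^{S\setminus\{i\}},
\qquad j\le m,\ i\in K,\ q\le k,\ u\in\cU^K,
\]
that are not identically zero. Different sets $S$ give different monomials, so $p$ is nonzero as soon as one of its terms has $u^{S\setminus\{i\}}\neq0$. The second family consists of the determinants
\[
\det\big[(\xi_j\odot u_j)^S\big]_{j\le2^{|U|},\ S\subseteq U},
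\qquad U\subseteq K,\quad u_j\in(\cU\setminus\{0\})^U .
\]
They are nonzero, because different terms of the Leibniz expansion are different monomials.

A nonzero polynomial vanishes on a null set. So there is $c_0>0$, independent of $\delta$ and $d$, such that with probability at least $1-\varepsilon/2$ all these polynomials have absolute value at least $c_0$. Assume that this happens.

(a) We have $\mu_i(w)=\sum_{S\subseteq K}\hat h(S)\,\E[x^{S\triangle\{i\}}\sigma'(\ip wx)]$, and Lemma \ref{lem:weights}(b) gives
\begin{equation}\label{eq:mu}
\mu_i(w)=\sum_{S\subseteq K}\hat h(S)\,w^{S\triangle\{i\}}\big(\sigma^{(|S\triangle\{i\}|+1)}(0)+O(\delta)\big).
\end{equation}
Take $w=w_j$ with $w_{ji}=0$. Only features $S\ni i$ with $S\setminus\{i\}\subseteq\operatorname{supp}(w_j)$ contribute. If there are none, the sum is zero. Otherwise let $q$ be the least size of such a feature. Then
\[
|\mu_i(w_j)|\ge\delta^{q-1}\big(c_0|\sigma^{(q)}(0)|-O(\delta)\big)\ge c\,\delta^{k-1}\ge\alpha/\sqrt\delta .
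\]

(b) By Lemma \ref{lem:weights}(b), the first $2^{|U|}$ rows of $C$ form the matrix $(A+O(\delta))D$. Here $A_{jS}=(\xi_j\odot u_j)^S$, and $D$ is diagonal with entries $\delta^{|S|}\sigma^{(|S|)}(0)$. The matrix $A$ has bounded entries and $|\det A|\ge c_0$. So $A+O(\delta)$ has an inverse of norm $O(1)$, and \eqref{eq:rank} follows.
\end{proof}

\section*{APPENDIX C: Proof of Lemma \ref{lem:fire}}
\begin{proof}
There are at most $3(d+1)^{k+1}$ conditions in \eqref{eq:data}. By Hoeffding's inequality, each fails with probability at most $2\exp(-n\delta^{2k+2}/(2B^4))\le2d^{-1/(2B^4\delta)}$. This proves the first claim.

Put $X_i=(y-f(x))\,x_i\,\sigma'(\ip{w_j}{x})$. Then $G_{ji}$ is the average of $X_i$ over $b$ independent draws from the empirical distribution. Since $W$ is small, $|f|=O(\delta^{k+1})$ and $X_i=yx_i+O(\delta)$ pointwise.

Expand $\sigma'$ at zero to degree $k$, with remainder $O(\delta^{k+1})$. For $s\le k$, the function $x_i\ip{w_j}{x}^s$ is a combination of monomials of degree at most $k+1$, whose coefficients have absolute sum at most $\|w_j\|_1^s\le1$. So \eqref{eq:data} yields
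\begin{equation}\label{eq:moments}
\En X_i=\mu_i(w_j)+O(\delta\alpha),\qquad
\En[X_iX_{i'}]=\E[y^2x_ix_{i'}]+O(\delta),\qquad |X_i|=O(1).
\end{equation}

(a) Fix signs $(s_i)_{i\in I}$ and put $Y=\sum_{i\in I}s_iX_i$. By \eqref{eq:moments}, $\En Y=O(\sqrt\delta\,\alpha)$, $\En Y^2=q+O(\delta)$ and $|Y|=O(1)$. Since $\alpha\le\delta$,
\[
\log\En e^{\alpha Y}\le\alpha\En Y+\tfrac12\alpha^2\En Y^2+O(\alpha^3)\le\tfrac12\alpha^2\big(q+O(\sqrt\delta)\big).
\]
If each $i\in I$ fires with sign $s_i$, then the batch average of $Y$ exceeds $q\alpha$. By Markov's inequality for $e^{\alpha\sum Y}$, the probability of this is at most
\[
\exp\big(-\tfrac12b\alpha^2(q-O(\sqrt\delta))\big)\le d^{-\rho(q-O(\sqrt\delta))}.
\]
Now sum over the $2^q$ sign patterns and use $\rho>\rho_-$.

(b) Let $X=\pm X_i$, with the sign chosen so that $\bar\mu=\En X\ge0$. Let $p$ be the probability that the batch average of $X$ exceeds $\alpha$. If $\bar\mu\ge2\alpha$, Chebyshev's inequality gives $p\ge1-O(1/(b\alpha^2))=1-o(1)$.

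Otherwise the empirical variance of $X$ is $s^2=1+O(\delta)$. Put
\[
Z=(1+\sqrt\delta)\,\alpha\,(X-\bar\mu)/s^2 .
\]
Then $\En Z=0$ and $|Z|=O(\alpha)$, so $1+Z$ is a probability density with respect to the empirical distribution. Under this tilted law, $X$ has mean $\bar\mu+(1+\sqrt\delta)\alpha$. By Chebyshev's inequality, a batch drawn from the tilted law has average above $\alpha$ with probability $p'\ge1-O(1/(b\delta\alpha^2))=1-o(1)$. The relative entropy of one tilted draw is
\[
\kappa=\En[(1+Z)\log(1+Z)]=\tfrac12\En Z^2+O(\alpha^3)=\tfrac12\alpha^2\big(1+O(\sqrt\delta)\big).
\]
The data processing inequality gives $p'\log(1/p)\le b\kappa+\log2$. Hence
\[
\log(1/p)\le\big(1+O(\sqrt\delta)+o(1)\big)\rho\log d\le\rho_+\log d .
\]

(c) By \eqref{eq:moments}, the conclusion can fail only if $|G_{ji}-\En X_i|\ge\alpha/(2\sqrt\delta)$. By Hoeffding's inequality this has probability at most $2\exp(-cb\alpha^2/\delta)\le2d^{-2c/\delta}\le d^{-\tau-1}$.
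\end{proof}

\section*{APPENDIX D: Proof of Lemma \ref{lem:readout}}
\begin{proof}
The hidden units are bounded by $O(1)$. So $L$ is a nonnegative convex quadratic with Hessian of norm $O(1)$ and initial value $O(1)$. Put $\eta=\delta^{k+2}$ and write the second loop as
\[
s_t=Q_{\delta^{k+1}}(-\nabla L(a^t)),\qquad v_t=\beta v_{t-1}+(1-\beta)s_t,\qquad a^{t+1}=a^t+\eta v_t,\qquad v_{-1}=0.
\]
The points $z_t=a^t+\frac{\eta\beta}{1-\beta}v_{t-1}$ satisfy $z_{t+1}=z_t+\eta s_t=a^t+\frac{\eta}{1-\beta}v_t$. Expanding around $a^t$, we bound $L(z_{t+1})$ from above by smoothness and $L(z_t)$ from below by convexity:
\[
L(z_{t+1})-L(z_t)\le\eta\ip{\nabla L(a^t)}{s_t}+O(\eta^2)\|v_t\|_2^2
\le-\eta\delta^{k+1}\|s_t\|_2^2+O(\eta^2)\|v_t\|_2^2 .
\]
By convexity, $\|v_t\|_2^2\le\beta\|v_{t-1}\|_2^2+(1-\beta)\|s_t\|_2^2$, and so $\sum_{t\le N}\|v_t\|_2^2\le\sum_{t\le N}\|s_t\|_2^2$ for every $N$. Since $\eta=\delta\cdot\delta^{k+1}$, summation gives $\sum_t\|s_t\|_2^2=O(\delta^{-2k-3})$. Each step has $\|s_t\|_2\ge1$, which proves the bound on the number of steps. In particular the final $a$ is bounded independently of $d$.

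Let $g$ be the network with weights $(a,\widetilde W)$. It differs from $f$ by $o(1)$ uniformly in $x$, and the gradient of its empirical loss in $a$ has entries at most $\delta^{k+1}+o(1)$ in absolute value. Its hidden units are $\sum_{S\subseteq U}C_{jS}x^S$. That gradient therefore equals $Ce$, where
\[
e_S=\En[(g(x)-y)x^S],\qquad S\subseteq U.
\]
By \eqref{eq:rank}, $\|e\|_2=O(\delta)$. Put $\Delta_S=\hat g(S)-\hat h(S)$ for $S\subseteq U$. By \eqref{eq:data},
\[
e_S=\Delta_S+O(\delta^{k+1})(1+\|\Delta\|_2),
\]
so $\|\Delta\|_2=O(\delta)$. Since $\E[y\mid x_U]=\sum_{S\subseteq U}\hat h(S)x^S$, Parseval's identity finishes the proof.
\end{proof}

\section*{APPENDIX E: Proof of Theorem \ref{thm:main}}
\begin{proof}
The coordinates of $K$ have distinct colors except with probability $\binom k2/P\le\varepsilon/4$. Condition on such colors, on a training set satisfying \eqref{eq:data}, and on multipliers satisfying Lemma \ref{lem:generic} for the set $\cU$ of Lemma \ref{lem:weights}. These fail with total probability at most $3\varepsilon/4+o(1)$. Only the mini-batches remain random. The \emph{state} at a step is the matrix $W$ just after that step's reset.

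\medskip\noindent\emph{Step 1: unlikely events.}
Call a firing \emph{spontaneous} if it occurs in a small state, at a silent coordinate outside $K_r$. For distinct $i,i'\notin K_r$ we have $\E[y^2x_ix_{i'}]=0$, because either $y^2=1$ or $K_r=K$. A silent coordinate has $\mu_i=0$, by Lemmas \ref{lem:weights}(a) and \ref{lem:generic}(a). Apply Lemma \ref{lem:fire}(a) step by step, conditionally on the past. It shows that $q\le M$ given distinct coordinates of one neuron all fire spontaneously, at given times, with probability at most $d^{-\rho_-q}$. A union bound now controls the first three events below, and Lemmas \ref{lem:generic}(a) and \ref{lem:fire}(c) control the fourth.
\begin{enumerate}
\item[(E1)] In some neuron, $M$ distinct coordinates fire spontaneously within $P$ consecutive steps. The probability is at most $mT(dP)^Md^{-\rho_-M}=o(1)$.
\item[(E2)] In some neuron, $r$ distinct coordinates of $K\setminus K_r$ fire spontaneously within $P$ consecutive steps. The probability is at most $mT(kP)^rd^{-\rho_-r}=o(1)$.
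\item[(E3)] A spontaneous firing occurs in the last $P$ steps. The probability is at most $mPd^{1-\rho_-}=o(1)$.
\item[(E4)] A ready coordinate fails to fire in a small state. The probability is at most $mkTd^{-\tau-1}=o(1)$.
\end{enumerate}

\noindent\emph{Step 2: nothing outside $K_r$ is kept.}
Suppose that none of these events occurs. We show by induction that every state is small and that no coordinate outside $K_r$ is ever ready.

Assume this for the steps before $t$. A coordinate outside $K_r$ that is active at step $t$ became active during the previous $P$ steps. By the induction hypothesis, the firing that activated it was spontaneous. So each neuron has fewer than $M$ such coordinates, and fewer than $r$ of them lie in $K$. Every weight is at most $2P\delta$ in absolute value, so the state is small. By \eqref{eq:closed}, a ready coordinate outside $K_r$ would require $r$ active coordinates in $K\setminus K_r$. This completes the induction.

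Since (E3) does not occur, the final support of every neuron is contained in $K_r$.

\medskip\noindent\emph{Step 3: a completed feature is never lost.}
Say that a neuron \emph{holds} a feature $S$ if all of $S$ is active at the end of a step. The next reset deactivates at most one coordinate of $S$, since the colors on $K$ are distinct. That coordinate is then ready, and it fires in the same step because (E4) does not occur. So the neuron holds $S$ at the end of every later step.

\medskip\noindent\emph{Step 4: all of $K_r$ is found.}
We may assume $K_r\ne\emptyset$. Choose features $S_1,\dots,S_N$ with union $K_r$, each of which adds between $1$ and $r$ coordinates to the union of its predecessors. Then $N\le k$. Split the $T$ steps into $N$ consecutive intervals of length at least $\lfloor T/N\rfloor$.

A \emph{free run} is a sequence of $k$ consecutive steps in which no coordinate of $K$ is reset. The $k$ colors of $K$ leave $k$ gaps in $\mathbb Z_P$, of total length $P-k\ge k^2$, so one gap has length at least $k$. Each interval therefore contains at least $cT$ disjoint free runs.

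Fix a neuron and an index $s\le N$. Let $i_1,\dots,i_q$ be the new coordinates of $S_s$, so that $q\le\min(r,k)$. Call a free run \emph{successful} if, for each $p<q$, either $i_p$ fires in the $p$-th step of the run or the state at that step is not small. By Lemma \ref{lem:fire}(b), a run is successful with probability at least $d^{-\rho_+(r-1)}$, conditionally on any past. So the $s$-th interval has no successful run with probability at most
\[
\exp\big(-cTd^{-\rho_+(r-1)}\big)=o(1).
\]
With probability $1-o(1)$, a successful run exists for every neuron and every $s$, and none of (E1)--(E4) occurs. Assume this. All states are then small.

Suppose that a neuron holds $S_1,\dots,S_{s-1}$ when the $s$-th interval begins. By Step 3, their coordinates are active throughout the successful run. After $q-1$ steps of that run, $i_1,\dots,i_{q-1}$ are active too. In its $q$-th step, $i_q$ is either active already, or it is ready and fires. The neuron then holds $S_s$. By induction, all of $K_r$ is active at time $T$.

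\medskip\noindent\emph{Step 5: the second layer.}
By Steps 2 and 4 and Lemma \ref{lem:weights}(a), every row of the final $W$ has support exactly $K_r$. In particular $W$ is small, and Lemma \ref{lem:generic}(b) gives \eqref{eq:rank}. Lemma \ref{lem:readout}, with $\widetilde W=W$ and $U=K_r$, bounds the number of steps and gives an error of $O(\delta^2)\le\varepsilon$.
\end{proof}

\section*{APPENDIX F: Proof of Theorem \ref{thm:parity}}
\begin{proof}
Condition on \eqref{eq:data} and on the event of Lemma \ref{lem:generic} for $\cU=\{0,\pm\frac1{1-\gamma},\pm\frac1{1+\gamma}\}$. A weight now equals $\delta\xi_{ji}\sum_{s\ge1}\gamma^{s-1}e_s$, where $e_s\in\{-1,0,1\}$ is its value of $Q_\alpha(G_{ji})$ from $s$ steps earlier. If its latest firing was $s$ steps earlier, the weight has the sign of that firing, and
\begin{equation}\label{eq:recent}
|w_{ji}|\ge\delta\gamma^{s-1}\,\frac{1-2\gamma}{1-\gamma}.
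\end{equation}
In a small state, \eqref{eq:mu} gives
\begin{equation}\label{eq:par}
\mu_i(w)=O(\delta^{k+1})\quad(i\notin K),\qquad
\mu_i(w)=\theta\,w^{K\setminus\{i\}}\big(\sigma^{(k)}(0)+O(\delta)\big)\quad(i\in K).
\end{equation}
Thus Lemma \ref{lem:fire}(a) applies to all coordinates outside $K$, whatever their weights.

The state stays small as long as, in each step and each neuron, fewer than $M$ coordinates outside $K$ fire. Indeed, in that case $\|w_j\|_1\le2(k+M)\delta/(1-\gamma)\le4(k+M)\delta$. A first violation occurs with probability at most $mTd^{M-\rho_-M}=o(1)$. Likewise, with probability $1-o(1)$ no coordinate outside $K$ fires in the last $\lceil\log d\rceil$ steps. The final weights outside $K$ then have $\ell_1$-norm $o(1)$.

Let $i\in K$, and suppose that every other coordinate of $K$ has fired in the previous $k$ steps. By \eqref{eq:recent} and \eqref{eq:par}, $|\mu_i|\ge c\delta^{k-1}\ge\alpha/\sqrt\delta$. By Lemma \ref{lem:fire}(c), with probability $1-o(1)$ every such coordinate fires with the sign of $\mu_i$, throughout training.

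Suppose now that $k-1$ distinct coordinates of $K$ fire in $k-1$ consecutive steps, one in each. The remaining coordinate fires in the next step, and all of $K$ fires in every step after that. Apply Lemma \ref{lem:fire}(b) to disjoint runs of $k-1$ steps, as in Step 4 of Appendix E. With probability $1-o(1)$, such a sequence occurs in every neuron before time $T/2$.

From then on, the vector $e\in\{\pm1\}^K$ of the neuron's firings evolves by
\[
e\mapsto\chi(e)\,e,\qquad \chi(e)=\sign\big(\theta\sigma^{(k)}(0)\big)\,e^K .
\]
After at most one step it is either constant or alternates between $e$ and $-e$. So each final row is within $o(1)$, in $\ell_1$-norm, of a vector with support $K$ and entries in $\delta\xi_{ji}\cU$. Lemmas \ref{lem:generic}(b) and \ref{lem:readout} complete the proof.
\end{proof}

\section*{APPENDIX G: Proof of Theorem \ref{thm:sgd}}
\begin{proof}
Let $X$ be the $n\times d$ matrix of training inputs and put $Z=Xx$. This vector takes at most $(d+1)^n$ values. Choose $N=\lfloor d/k\rfloor$ disjoint sets $A_1=K,A_2,\dots,A_N$ of size $k$. The blocks $x_{A_s}$ are independent given $X$, so their mutual informations with $Z$ satisfy
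\[
\sum_{s=1}^N I(x_{A_s};Z\mid X)\le I(x;Z\mid X)\le n\log(d+1).
\]
Permuting the coordinates of $x$ together with the columns of $X$ preserves their law and the value of $Z$. All $N$ terms are therefore equal.

Given $X$, the training labels and the learner's randomness are independent of $x$. Hence
\[
\E(\hat y-h(x))^2\ge\E\Var(h\mid X,Z)=\Var(h)-\E\big(\E[h\mid X,Z]-\E h\big)^2 .
\]
Since $|h|\le B$, Pinsker's inequality bounds the last term by $2B^2I(x_K;Z\mid X)\le2B^2n\log(d+1)/N$.
\end{proof}

\end{document}
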